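\documentclass[11pt,draftcls,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Hyp}{{\sf H}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\hyptest}{\underset{\Hyp_0}{\overset{\Hyp_1}{\gtreqqless}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax Joint Detection and Estimation: Optimum Tests for Uncertain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the estimation cost conditioned on correct detection, under constraints on both error probabilities, when the null law, the likelihood and the prior may all be uncertain. For a broad family of uncertainty classes we prove that a minimax scheme and three least favorable laws exist, and we give necessary and sufficient conditions for optimality. For a known model this reduces to the single-step theorem of Moustakides, Jajamovich, Tajer and Wang. Two least favorable laws are not enough: the minimax cost can be of the order of the square root of the cost of the hardest known model, and we find the best constant in this bound. Under gross errors the scheme is specified by six scalars. We obtain it in closed form for retrospective change detection and for target localization.
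\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} radar that declares a target is expected to locate it, and a procedure that finds a change in a data record is expected to date it. For such problems Moustakides, Jajamovich, Tajer and Wang \cite{MJTW} proposed to minimize the estimation cost conditioned on correct detection, with bounds on the false alarm and miss probabilities. Their main theorem identifies the optimum scheme. It requires exact knowledge of the null density, the likelihood and the prior, and its guarantees can be lost entirely under a small modeling error. With squared error, for instance, an estimator that is unbounded on the detection region has infinite worst-case cost as soon as outliers have positive probability.

Later work has gone in two directions. The first keeps the model known. Parameters under both hypotheses are treated in \cite{JTW}, and the rule of \cite{MJTW} is obtained for selective classification, with ties allowed, in \cite{Franc}. The second direction admits uncertainty. Restricted Bayes rules for uncertain prior probabilities appear in \cite{Bayram,Dulek}.

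The work closest to ours is that of Reinhard, Fau{\ss} and Zoubir \cite{RFZ}, who consider uncertain likelihoods with known priors. They use separate least favorable densities for the objective and for the constraints, an idea that we adopt. Their criterion is the unconditional squared error, which is linear in the test. For the constrained problem they give sufficient conditions for optimality, and they compute the densities numerically on a parameter grid. The recent survey \cite{Survey} describes this as a first attempt at minimax design, and regards uncertainty in the full joint distribution as probably infeasible in practice.

Here we solve the minimax problem for the conditional criterion of \cite{MJTW}, with a general cost and with uncertainty in the \textit{joint} law of data and parameter. Theorem~\ref{th:1} gives existence and a complete characterization of the minimax schemes. The classes need not be dominated or compact, and the parameter is not discretized. Theorem~\ref{th:2} determines exactly how far the minimax cost can exceed that of the hardest known model. This gap has no counterpart in the robust detection theory of Huber and Strassen \cite{Huber,HS}. Theorems~\ref{th:3} and~\ref{th:4} give the analogue of Huber's clipped likelihood ratio test for the joint problem.

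We linearize the conditional cost as in fractional programming \cite{Dinkelbach}, and our use of duality follows the theory of composite tests \cite{Lehmann,CK}. As in \cite{MJTW}, and unlike \cite{JTW,RFZ}, we estimate only under the alternative. Our classes describe the law of the complete observation, so we make no optimality claim for models in which individual samples are contaminated independently.

Section~II develops the theory and applies it to change detection. Section~III treats target localization and Section~IV concludes. The longer proofs are collected in the Appendix.

\section{Minimax Joint Detection and Parameter Estimation}
The observation $X$ takes values in a measurable space $\cX$ with a reference probability measure $\mu$. The hypotheses are

\indent$\Hyp_0:~X\sim Q$ for some $Q\in\cQ_0$,\\
\indent$\Hyp_1:~(X,\theta)\sim Q$ for some $Q\in\cQ_1$,

\noindent where $\cQ_0,\cQ_1$ are given nonempty classes. We call a law \textit{dominated} if its $X$-marginal has a density with respect to $\mu$. The classes may contain laws that are not dominated.

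The parameter and its estimate lie in closed subsets $\Theta$ and $\cU$ of Euclidean spaces. The cost $C(u,\theta)\ge0$ is continuous and, if $\cU$ is unbounded, tends to infinity with $\|u\|$ for each $\theta$. For every nonempty compact $B\subset\cU$ we assume
\begin{equation}
\lim_{R\to\infty}\sup_{Q\in\cQ_1}\Exp_Q\Big[\big(1+\max_{u\in B}C(u,\theta)\big)\ind{\|\theta\|>R}\Big]=0.
\label{tail}
\end{equation}
This is automatic for compact $\Theta$. For squared error it says that $\|\theta\|^2$ is uniformly integrable.

A \textit{scheme} is a sub-probability kernel $K(du|X)$ on $\cU$. It decides $\Hyp_1$ with probability $\delta(X)=K(\cU|X)$ and then draws its estimate from $K(\cdot|X)/\delta(X)$. We write $\ell(X,\theta)=\int C(u,\theta)K(du|X)$. Given $\alpha,\beta\in(0,1)$, and with $\bb=1-\beta$, the scheme is \textit{feasible} if
\begin{equation}
\sup_{Q\in\cQ_0}\Exp_Q[\delta]\le\alpha,\qquad \inf_{Q\in\cQ_1}\Exp_Q[\delta]\ge\bb.
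\label{feas}
\end{equation}
Its conditional cost and its worst-case conditional cost are
\begin{equation}
\cJ(K,Q)=\frac{\Exp_Q[\ell]}{\Exp_Q[\delta]},\qquad \cJ(K)=\sup_{Q\in\cQ_1}\cJ(K,Q).
\end{equation}
Let $\cJ_*$ be the infimum of $\cJ(K)$ over feasible schemes. A feasible scheme that attains it is \textit{minimax}. Let $\beta(\alpha)$ be the infimum of the worst-case miss probability under the first constraint in \eqref{feas}. We assume throughout, as does the proof in \cite{MJTW}, that $\beta>\beta(\alpha)$.

\textit{The known model}: Suppose that $\cQ_i=\{P_i\}$, and let $f_i$ be the density of $X$ under $P_i$. Write $\cL=f_1/f_0$ for the likelihood ratio, $\cC(u|X)=\Exp_{P_1}[C(u,\theta)|X]$ for the posterior cost, $\hat\theta_o(X)$ for its minimizer and $\cC_o(X)$ for its minimum. When $\cC_o$ and $\cL$ have no atoms, \cite[Theorem~1]{MJTW} states that it is optimum to use $\hat\theta_o$ together with the test
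\begin{equation}
\cL(X)[\lambda'-\cC_o(X)]\hyptest\gamma
\label{known}
\end{equation}
for suitable $\lambda'$ and $\gamma\ge0$. The proof first fixes the estimator, and then scales the test so that the denominator of $\cJ$ equals $\bb$. Neither step is available for a class, since both the Bayes estimator and the denominator vary with $Q$.

\subsection{Uncertainty Classes}
For finite measures on $\cX\times\Theta$ we write $A_n\to A$ if $\int g(X)h(\theta)dA_n\to\int g(X)h(\theta)dA$ for all bounded measurable $g$ and bounded continuous $h$. Laws under $\Hyp_0$ are covered by taking a one-point parameter set.

We call a class $\cQ$ \textit{saturated} if it is convex and has the following property. Suppose that $Q_n\in\cQ$ and $\mu(E_n)\to0$, that the restrictions of $Q_n$ to $\{X\notin E_n\}$ converge to $A$, and that the $\theta$-marginals of the restrictions to $\{X\in E_n\}$ converge weakly to $S$. Then $A+H\in\cQ$ for every measure $H$ on $\cX\times\Theta$ with $\theta$-marginal $S$. In words, probability that can be placed on vanishingly rare observations can also be placed on any others.

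\begin{lemma}\label{lem:1}
The following classes, and all their intersections, are saturated:

(a) a convex class of dominated laws that is closed under the above convergence and whose $X$-densities are uniformly integrable;

(b) all laws whose $\theta$-marginal lies in a given convex, weakly closed set;

(c) a divergence ball $\{Q:D_\varphi(Q\|P)\le r\}$ around a dominated law $P$, where $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\varphi(1)=0$.
\end{lemma}

Here $D_\varphi(Q\|P)=\int\varphi(dQ_a/dP)dP+\varphi'(\infty)Q_s(\cX\times\Theta)$, where $Q_a+Q_s$ is the Lebesgue decomposition of $Q$ and $\varphi'(\infty)=\lim_{y\to\infty}\varphi(y)/y$.

\begin{IEEEproof}
Convexity and the claim about intersections are clear. In (a), uniform integrability gives $S=0$ and $Q_n\to A$. In (b), the $\theta$-marginal of $A+H$ is the weak limit of those of $Q_n$.

For (c), let $\varphi^*$ be the convex conjugate, which is finite and locally Lipschitz on $(-\infty,\varphi'(\infty))$. We use the variational formula
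\[
D_\varphi(Q\|P)=\sup_g\Big\{\int g\,dQ-\int\varphi^*(g)dP\Big\},
\]
where $g$ ranges over bounded measurable functions with $\sup g<\varphi'(\infty)$. By approximation in $L^1(P+Q)$ it suffices to use $g=\sum_i\ind{X\in G_i}h_i(\theta)$, with a finite partition $\{G_i\}$ and continuous $h_i$. Fix such a $g$, put $c=\sup g$, and apply the formula to $Q_n$ with the function equal to $g$ off $E_n$ and to $c$ on $E_n$. Since $P(X\in E_n)\to0$, the limit gives
\[
r\ge\int g\,dA+cS(\Theta)-\int\varphi^*(g)dP\ge\int g\,d(A+H)-\int\varphi^*(g)dP.
\]
Taking the supremum over $g$ completes the proof.
\end{IEEEproof}

Part (a) includes known models and density bands with an integrable upper envelope. It also includes all mixtures of a family of densities that depends $L^1$-continuously on a compact parameter, and hence unknown priors and nuisance parameters. Part (c) includes Kullback--Leibler, Hellinger and total variation balls. The choice $\varphi(y)=(1-\eps-y)_+$, $r=0$, gives $\eps$-contamination. Intersecting with (b) keeps the prior fixed, if only the likelihood is in doubt.

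\subsection{Minimax Single-Step Tests}
Three quantities must be controlled: false alarm, detection and estimation cost. We assign a law to each. Take dominated laws $Q_0\in\cQ_0$ and $Q_d,Q_e\in\cQ_1$, with $X$-densities $q_0,q_d,q_e$. Let $\cC_e(u|X)$ be the posterior cost under $Q_e$. By \eqref{tail} and Fatou's lemma it has a version that is finite and continuous in $u$ and tends to infinity with $\|u\|$. Its minimum $\cC_e(X)$ is therefore attained and measurable. For $t,\lambda,\gamma\ge0$ define
\begin{align}
\Lambda(K)&=\Exp_{Q_e}[\ell-t\delta]+\lambda(\bb-\Exp_{Q_d}[\delta])+\gamma(\Exp_{Q_0}[\delta]-\alpha),\label{Lag}\\
T&=q_e(t-\cC_e)+\lambda q_d-\gamma q_0,\qquad
\Lambda_o=\lambda\bb-\gamma\alpha-\int T_+\,d\mu .
\end{align}

\begin{lemma}\label{lem:2}
Every scheme satisfies $\Lambda(K)\ge\Lambda_o$. Equality holds if and only if, for $\mu$-almost all $X$,

(i) $K(\cdot|X)$ is carried by the minimizers of $\cC_e(\cdot|X)$ whenever $q_e(X)>0$;

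(ii) the decision follows the rule
\begin{equation}
q_e(X)[t-\cC_e(X)]+\lambda q_d(X)\hyptest\gamma q_0(X),
\label{test}
\end{equation}
with randomization only in case of equality.
\end{lemma}
\begin{IEEEproof}
Conditioning on $X$ gives
\[
\Lambda(K)-\Lambda_o=\int q_e\int[\cC_e(u|X)-\cC_e(X)]K(du|X)\,d\mu+\int(T_+-\delta T)\,d\mu .
\]
Both integrands are nonnegative. They vanish exactly under (i) and (ii) respectively.
\end{IEEEproof}

The difficulty is to show that suitable laws exist inside the classes, since a sequence of increasingly unfavorable densities may concentrate and have no limit. Our main theorem settles this.

\begin{theorem}\label{th:1}
Let $\cQ_0,\cQ_1$ be saturated and let $\beta(\alpha)<\beta<1$. Then $\cJ_*$ is finite and a minimax scheme exists. There are dominated laws $Q_0\in\cQ_0$, $Q_d,Q_e\in\cQ_1$ and constants $\lambda,\gamma\ge0$ such that, with $t=\cJ_*$, we have $\Lambda_o=0$ and every minimax scheme satisfies (i), (ii) and

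(iii) $\cJ(K,Q_e)=t$, \ $\lambda(\Exp_{Q_d}[\delta]-\bb)=0$, \ $\gamma(\Exp_{Q_0}[\delta]-\alpha)=0$.

\noindent Conversely, a feasible scheme is minimax if it satisfies (i)--(iii) with $t=\cJ(K)<\infty$, for some dominated laws in the respective classes and some $\lambda,\gamma\ge0$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\textit{Remark 1:} For a known model $q_d=q_e=f_1$, and \eqref{test} becomes \eqref{known} with $\lambda'=t+\lambda$. The two cases of \cite[Theorem~1]{MJTW} correspond to $\gamma=0$ and $\gamma>0$. Our continuity assumptions are harmless there. For any cost with $\Exp_{P_1}[\cC_o]<\infty$, one can fix the Bayes estimator and apply Theorem~\ref{th:1} with $\cC_o(X)$ as the parameter, a one-point $\cU$, and $C(u,\theta)=\theta$.

\textit{Remark 2:} The estimator is Bayes for $Q_e$, but $Q_e$ is found together with the test. In contrast to the known model, the estimator may therefore depend on $\alpha$ and $\beta$.

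\subsection{Two Laws Are Not Enough}
In classical robust detection the minimax performance equals that of the hardest pair of simple hypotheses \cite{Huber,HS}. One might hope to dispense with the third law in the same way. For $Q\in\cQ_0$ and $Q'\in\cQ_1$, let $\cJ_o(Q,Q')$ be the optimum cost, at the same $\alpha,\beta$, when this pair is known. Define
\[
\cJ_2=\sup_{Q\in\cQ_0,\,Q'\in\cQ_1}\cJ_o(Q,Q'),\qquad
M=\inf_{u\in\cU}\sup_{Q\in\cQ_1}\Exp_Q[C(u,\theta)].
\]
Thus $M$ is the worst-case cost of the best constant estimate. It is finite by \eqref{tail}.

\begin{theorem}\label{th:2}
Under the assumptions of Theorem~\ref{th:1},
\begin{equation}
\cJ_2\le\cJ_*\le\sqrt{\frac{c_\beta M\cJ_2}{\beta-\beta(\alpha)}},\qquad
c_\beta=\begin{cases}4\beta(1-\beta),&\beta\le1/2,\\ 1,&\beta\ge1/2.\end{cases}
\label{sqrt}
\end{equation}
For every $\alpha,\beta\in(0,1)$ the constant $c_\beta$ is the smallest possible and the ratio $\cJ_*/\cJ_2$ can be arbitrarily large. Both statements hold already for squared error and an observation with three values.
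\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The minimax problem therefore cannot, in general, be reduced to the problem of \cite{MJTW} for a least favorable pair.

\subsection{Gross Errors}\label{sec:gross}
For Huber's contamination model the three laws can be eliminated from the solution. Let $\Theta,\cU$ be compact, let $P_0,P_1$ be a nominal model with $f_0,f_1>0$, and take
\begin{equation}
\cQ_i=\{(1-\eps_i)P_i+\eps_iH:\ H\text{ any probability law}\},
\label{gross}
\end{equation}
with $0\le\eps_0<1$ and $0<\eps_1<1$. Put $\kappa_i=\eps_i/(1-\eps_i)$. From now on $\Exp_i$, $\cL$, $\cC(u|X)$, $\hat\theta_o$ and $\cC_o$ refer to the nominal model.

For $t\ge0$, let $\cM_t(a,b,m)$ be the set of measures $k$ on $\cU$ with
\begin{equation}
a\le k(\cU)\le b,\qquad \int[C(u,\theta)-t]\,k(du)\le m\quad\text{for all }\theta\in\Theta.
\label{menu}
\end{equation}
The numbers $a$, $b$ and $m$ limit the effect of an outlier on detection, false alarm and cost respectively. Let $\cD_t$ be the set of triples with $0\le a\le b\le1$ and $b>0$ for which $\cM_t(a,b,m)$ contains a measure of mass $a$ and one of mass $b$. For $\lambda,\gamma\ge0$ define on $\cD_t$
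\begin{equation}
\Phi(a,b,m)=\Exp_1\Big[\min_{k\in\cM_t(a,b,m)}\int\Big(\cC(u|X)-t-\lambda+\frac{\gamma}{\cL(X)}\Big)k(du)\Big]+\kappa_1(m-\lambda a)+\gamma\kappa_0b.
\label{Phi}
\end{equation}
Both $\cD_t$ and $\Phi$ are convex, because \eqref{menu} is linear in $(k,a,b,m)$.

\begin{theorem}\label{th:3}
For the classes \eqref{gross}, a scheme is minimax if and only if there are $t,\lambda,\gamma\ge0$ and a minimizer $(a,b,m)$ of $\Phi$ on $\cD_t$ with the following properties. The measure $K(\cdot|X)$ lies in $\cM_t(a,b,m)$ for all $X$, it attains the minimum in \eqref{Phi} for almost all $X$, and
\begin{align}
(1-\eps_0)\Exp_0[\delta]+\eps_0b&\le\alpha,\quad\text{with equality if }\gamma>0,\label{c1}\\
(1-\eps_1)\Exp_1[\delta]+\eps_1a&\ge\bb,\quad\text{with equality if }\lambda>0,\label{c2}\\
\Exp_1[\ell-t\delta]+\kappa_1m&=0.\label{c3}
\end{align}
In that case $t=\cJ_*$.
\end{theorem}
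\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The design thus involves six scalars, whatever the dimension of $X$. In our two applications the inner minimization is explicit. It uses the statistic
\begin{equation}
s(X)=t+\lambda-\cC_o(X)-\frac{\gamma}{\cL(X)}.
\label{stat}
\end{equation}
The test \eqref{known} depends only on the sign of $s$, whereas the minimax tests also use its size. We write $[x]_a^b=\min\{b,\max\{a,x\}\}$.

\subsection{Example: Retrospective Change Detection}
Let the parameter be a change time $\tau\in\{0,\ldots,N-1\}$, with $\cU=\Theta$ and $C(u,\tau)=\ind{u\ne\tau}$. Let $p_\tau(X)$ be the nominal posterior probabilities and $p(X)$ the largest of them, so that $\cC_o=1-p$. A uniform guess shows that $t=\cJ_*\le1-1/N$.

For a measure with weights $k_\tau$ and mass $\delta\in[a,b]$, the second condition in \eqref{menu} says that every $k_\tau$ is at least $g(\delta)=((1-t)\delta-m)_+$. The integral in \eqref{Phi} equals $-s\delta+\sum_\tau k_\tau(p-p_\tau)$. It is least when each candidate receives $g(\delta)$ and the remaining mass goes to the MAP estimate. Its value is then $-s\delta+(Np-1)g(\delta)$, which is convex and piecewise linear in $\delta$. Apart from ties, the minimax test is therefore
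\begin{equation}
\delta(X)=\begin{cases}
a,& s<0,\\
{[m/(1-t)]_a^b},& 0<s<(1-t)(Np-1),\\
b,& s>(1-t)(Np-1).
\end{cases}
\end{equation}
After a detection, the scheme reports a uniform guess with probability $Ng(\delta)/\delta$ and the MAP estimate otherwise.

\section{Application to Target Localization}
\subsection{Model Description}
In the MIMO radar simulations of \cite{MJTW}, the target position is uniform on a region that is approximately a disc, and the cost is the squared error. More generally, let $\Theta=\cU$ be a closed ball in any dimension, centered at the origin and scaled to radius one. Let $C(u,\theta)=\|u-\theta\|^2$, and let the nominal prior be any law with $\|\theta\|<1$ almost surely. Then $\hat\theta_o$ is the posterior mean and $\cC_o$ is the posterior variance.

We use the classes \eqref{gross}. With probability $\eps_i$ a scan is arbitrary, for example because of jamming, and under $\Hyp_1$ so is the target position.

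\subsection{The Minimax Scheme}
Let $s$ be as in \eqref{stat} and put
\[
z=1+\|\hat\theta_o(X)\|,\qquad y=z+\frac{t-s}{z}.
\]
If $y>2\sqrt t$, put $\rho=(y+\sqrt{y^2-4t})/2$. Define
\begin{equation}
\delta(X)=\begin{cases}
a,& s<0,\\
{[m/(\rho^2-t)]_a^b},& s>0,\ y>2\sqrt t,\\
b,& s>0,\ y\le2\sqrt t.
\end{cases}
\label{soft}
\end{equation}
When $s=0$, any value between $a$ and $[m/(z^2-t)]_a^b$ is allowed. Let $w=\sqrt{t+m/\delta(X)}$, with $w=\infty$ if $\delta(X)=0$. The estimate is the projection of the posterior mean on the ball of radius $w-1$,
\begin{equation}
\hat\theta(X)=\hat\theta_o(X)\min\Big\{1,\frac{w-1}{\|\hat\theta_o(X)\|}\Big\},
\label{shrink}
\end{equation}
with $\hat\theta=0$ if $\hat\theta_o=0$.

\begin{theorem}\label{th:4}
In this model $\cJ_*<1$. For $t<1$ we have $\cD_t=\{0\le a\le b\le1,\ b>0,\ m\ge(1-t)b\}$, and the minimizers in \eqref{Phi} are exactly the point masses of weight \eqref{soft} at the point \eqref{shrink}. Consequently \eqref{soft} and \eqref{shrink}, with constants and ties chosen as in Theorem~\ref{th:3}, form a minimax scheme, and every minimax scheme has this form almost everywhere. If $m>(1-t)b$, the constants also satisfy
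\begin{equation}
\Exp_1\Big[\Big(\frac zw-1\Big)_+\Big]=\frac{\eps_1}{1-\eps_1}.
\label{balance}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The scheme uses only $\cL$, $\hat\theta_o$ and $\cC_o$, which the nominal scheme already computes. Equation \eqref{balance} plays the role of the equations for Huber's clipping constants \cite{Huber}. Restricting a Bayes rule to protect its worst case is an old idea \cite{EM}, and trust regions for possibly adversarial information are studied in \cite{DS}. The new feature is the coupling between the two decisions: the radius $w-1$ grows as the detection probability falls. An estimate near the boundary can be made safe either by shrinking it or by reporting it less often, and \eqref{soft} finds the best combination.

\textit{Remark 3:} Suppose that $\hat\theta_o\ne0$ almost surely. Then, however small $\eps_1>0$ is, no nonrandomized test combined with $\hat\theta_o$ is minimax. In particular, retuning the thresholds in \eqref{known} does not suffice. Indeed, such a scheme would have $b=1$. If $m=1-t$, then \eqref{shrink} forces $\hat\theta=0$ on the detection region. If $m>1-t$, then \eqref{balance} gives $z>w$, and hence $\hat\theta\ne\hat\theta_o$, on a part of that region with positive probability.

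\textit{Remark 4:} There is a simple way to verify that $(0,1,m)\in\cD_t$ minimizes $\Phi$. Put $G=(z-w)_+(z-t/w)-s$, with positive and negative parts $G_+,G_-$. We show in the Appendix that it is enough to have \eqref{balance} together with $\Exp_1[G_+]\ge\lambda\kappa_1$ and $\Exp_1[G_-]\ge\gamma\kappa_0$.

\subsection{A Numerical Example}
Let $\theta$ be scalar and let $X$ take three values, with the nominal quantities on the left of the table. Take $\eps_0=0$, $\eps_1=1/46$, $\alpha=0.05$ and $\bb=0.7(1-\eps_1)$.
\begin{center}
\begin{tabular}{c|cccc|ccc}
$X$&$P_0$&$P_1$&$\hat\theta_o$&$\cC_o$&$s$&$\delta$&$\hat\theta$\\\hline
1&0.01&0.5&0.2&0.14&$0.14$&1&0.2\\
2&0.01&0.4&0.9&0.10&$0.18$&0.5&0.8\\
3&0.98&0.1&0&0.50&$-0.22$&0&--
\end{tabular}
\end{center}
The constants $t=0.18$, $\lambda=0.1$, $\gamma=0$ and $(a,b,m)=(0,1,1.53)$ give the last three columns. Substitution verifies \eqref{c1}--\eqref{c3} and the conditions of Remark~4, so $\cJ_*=0.18$.

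The nominal optimum scheme, tuned to just meet the same worst-case miss constraint, always accepts $X=2$ and accepts $X=1$ with probability $0.6$. Its worst-case cost is $73/325\approx0.225$. The minimax scheme reverses this order of preference. Although $X=2$ has the smallest posterior variance, its estimate lies near the boundary, where an outlier does the most harm.

\section{Conclusion}
The single-step optimality theorem of \cite{MJTW} extends to uncertain null laws, likelihoods and priors, provided that detection and estimation are each given their own least favorable law. The gap left by using a single law for both obeys a sharp square-root bound. Under gross errors, for change detection and for localization, the minimax scheme is an explicit function of the statistics used by the nominal one.

\section{Appendix}
We use three standard facts.

(F1) Let $V$ be a compact metric space. Give the probability kernels from $\cX$ to $V$ the coarsest topology in which $K\mapsto\iint g(X,v)K(dv|X)d\mu$ is continuous for every $g$ that is measurable in $X$, continuous in $v$, and has $\sup_v|g|$ integrable. This space is compact \cite{Balder88}.

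(F2) Every bounded sequence in $L^1(\mu)$ has a subsequence $g_n$ for which there are sets $E_n$, with $\mu(E_n)\to0$, such that the functions $g_n\ind{X\notin E_n}$ are uniformly integrable \cite[Sec.~5.2]{AK}.

(F3) A sequence of sub-probability measures on $\cX\times\Theta$ with uniformly integrable $X$-densities and tight $\theta$-marginals has a convergent subsequence, in the sense of Section~II-A \cite{Balder01}. The limit again has an $X$-density.

\medskip
{\em Proof of Theorem~\ref{th:1}:} We begin with the converse. Conditions (i)--(iii) give $\Lambda_o=\Lambda(K)=0$. For any feasible $K'$, Lemma~\ref{lem:2} then yields $\Exp_{Q_e}[\ell'-t\delta']\ge\Lambda(K')\ge0$. Hence $\cJ(K')\ge t=\cJ(K)$.

For the direct part, fix $u_0\in\cU$. Since $\beta>\beta(\alpha)$, some test satisfies \eqref{feas} with the second inequality strict. Multiplying it by a constant slightly below one gives a test $\delta^\circ$ for which both are strict. Using $\delta^\circ$ with the estimate $u_0$ shows that $\cJ_*<\infty$.

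Let $V$ be the one-point compactification $\cU\cup\{\infty\}$, together with an isolated point $\varnothing$ that stands for deciding $\Hyp_0$. Put $C(\infty,\theta)=\infty$ and $C(\varnothing,\theta)=0$. An \textit{extended scheme} is a probability kernel from $\cX$ to $V$, with $\delta=1-K(\{\varnothing\}|X)$. For each $j$ the function $\min\{C(v,\theta),j\}$ is continuous in $v\in V$. By monotone convergence, for dominated $Q$ the map $K\mapsto\Exp_Q[\ell]$ is lower semicontinuous in the topology of (F1). The map $K\mapsto\Exp_Q[\delta]$ is continuous.

\textit{Step 1: Reduction to dominated laws.} We show that an extended scheme can be replaced by an ordinary one so that every bound of the form $\Exp_Q[\delta]\le c$, $\Exp_Q[\delta]\ge c$ or $\Exp_Q[\ell-t\delta]\le c$ that held for all dominated members of a class now holds for all its members.

Metrize weak convergence on the compact space of probability measures on $V$. Let $\Sigma$ be the support of the law of $K(\cdot|X)$ under $\mu$. After a change on a $\mu$-null set, $K(\cdot|X)\in\Sigma$ for every $X$. Cover $\Sigma$ by finitely many open balls of radius $1/n$ with centers in $\Sigma$. Their preimages $G_1,G_2,\ldots$ cover $\cX$, and each has positive $\mu$-measure.

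Let $(X,\theta)\sim Q$ for any member $Q$ of the class, and let $E$ be a $\mu$-null set carrying the singular part of the law of $X$. Put $X_n=X$ if $X\notin E$. Otherwise draw $X_n$ from $\mu(\cdot|G_j)$, where $j$ is the first index with $X\in G_j$. The law $Q_n$ of $(X_n,\theta)$ is dominated. It belongs to the class by saturation, applied to the constant sequences $Q$ and $E$.

The distance between $K(\cdot|X_n)$ and $K(\cdot|X)$ is at most $2/n$. Therefore $\delta(X_n)\to\delta(X)$ and $\liminf_n\ell(X_n,\theta)\ge\ell(X,\theta)$. Bounded convergence and Fatou's lemma give
\[
\Exp_Q[\delta]=\lim_n\Exp_{Q_n}[\delta],\qquad \Exp_Q[\ell]\le\liminf_n\Exp_{Q_n}[\ell],
\]
so the bounds extend to $Q$. Finally, move any mass at $\infty$ to $u_0$. This preserves $\delta$ and does not increase $\ell$.

\textit{Step 2: Existence.} From now on $t=\cJ_*$. For $t'>t$, consider the extended schemes that satisfy the error constraints and $\Exp_Q[\ell-t'\delta]\le0$ for all dominated laws in the relevant classes. These sets are closed and nonempty, and they decrease as $t'\downarrow t$. By (F1) they have a common point, which satisfies the same inequalities with $t'=t$. Step~1 turns it into a minimax scheme.

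\textit{Step 3: Approximate multipliers.} Consider all the functionals
\[
\Exp_Q[\ell-t\delta]\ \ (Q\in\cQ_1),\qquad \bb-\Exp_Q[\delta]\ \ (Q\in\cQ_1),\qquad \Exp_Q[\delta]-\alpha\ \ (Q\in\cQ_0),
\]
with $Q$ dominated. No extended scheme makes all of them at most $-1/n$. Otherwise Step~1 would give a feasible scheme with $\cJ(K)\le t-1/n$. By compactness, finitely many of them, say $F_1,\ldots,F_p$, already have this property.

Call an ordinary scheme \textit{bounded} if its estimates lie in some bounded set. Bounded schemes form a convex set on which the $F_i$ are finite and affine. Their image in $\mathbb{R}^p$ is thus convex and disjoint from $(-\infty,-1/n]^p$. A separating hyperplane gives a convex combination of the $F_i$ that is at least $-1/n$ on all bounded schemes. Since the classes are convex, terms of the same type can be merged. We obtain a probability vector $(\omega_{e,n},\omega_{d,n},\omega_{0,n})$ and dominated laws in the respective classes such that, for every bounded scheme,
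\begin{equation}
\omega_{e,n}\Exp_{Q_{e,n}}[\ell-t\delta]+\omega_{d,n}(\bb-\Exp_{Q_{d,n}}[\delta])+\omega_{0,n}(\Exp_{Q_{0,n}}[\delta]-\alpha)\ge-\frac1n.
\label{approx}
\end{equation}
If a weight is zero we use any dominated member of the class. One exists by Step~1.

\textit{Step 4: Passage to the limit.} Apply (F2) to the sum of the three $X$-densities, obtaining sets $E_n$. By \eqref{tail} the $\theta$-marginals are tight. Using (F3) and Prokhorov's theorem, pass to a subsequence along which, for $j\in\{e,d,0\}$, the weights $\omega_{j,n}$ converge to $\omega_j$, the restrictions of $Q_{j,n}$ to $\{X\notin E_n\}$ converge to $A_j$, and the $\theta$-marginals of the remaining parts converge to $S_j$. Define
\[
Q_j=A_j+\mu\otimes S_j .
\]
These laws are dominated, and they belong to their classes by saturation.

We show that spreading the concentrated mass in this way preserves \eqref{approx}. Take a \textit{simple} scheme, meaning a measurable map $v:\cX\to\cU\cup\{\varnothing\}$ with finite range. Fix $x\in\cX$, and apply \eqref{approx} to the scheme that takes the action $v(X)$ off $E_n$ and the constant action $v(x)$ on $E_n$. Let $n\to\infty$. The cost terms converge because \eqref{tail} controls their tails uniformly. We obtain \eqref{approx} for the scheme $v$, with right side zero, weights $\omega_j$ and laws $A_j+\Delta_x\otimes S_j$, where $\Delta_x$ is the point mass at $x$. Integrating over $x$ with respect to $\mu$ gives
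\begin{equation}
\omega_e\Exp_{Q_e}[\ell-t\delta]+\omega_d(\bb-\Exp_{Q_d}[\delta])+\omega_0(\Exp_{Q_0}[\delta]-\alpha)\ge0
\label{exact}
\end{equation}
for every simple scheme.

\textit{Step 5: Conclusion.} Suppose that $\omega_e=0$. Then \eqref{exact} holds for all indicator tests, and hence for their mixture $\delta^\circ=\int_0^1\ind{\delta^\circ>r}dr$. This is impossible, because $\delta^\circ$ satisfies both constraints strictly and $\omega_d+\omega_0=1$.

We may thus put $\lambda=\omega_d/\omega_e$ and $\gamma=\omega_0/\omega_e$, so that $\Lambda\ge0$ on simple schemes. Let $u_1,u_2,\ldots$ be dense in $\cU$, and define $T_p$ like $T$ with $\min_{i\le p}\cC_e(u_i|X)$ in place of $\cC_e(X)$. Choosing the best of $\varnothing,u_1,\ldots,u_p$ at each $X$ gives $\lambda\bb-\gamma\alpha-\int(T_p)_+d\mu\ge0$. Since $T_p\uparrow T$, we get $\Lambda_o\ge0$.

For a minimax scheme, each of the three terms in \eqref{Lag} is nonpositive, while $\Lambda(K)\ge\Lambda_o\ge0$. All three terms therefore vanish, which is (iii). Also $\Lambda(K)=\Lambda_o=0$, which gives (i) and (ii) by Lemma~\ref{lem:2}. \hfill\IEEEQED

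\medskip
{\em Proof of Theorem~\ref{th:2}:} A minimax scheme is feasible for each pair, so $\cJ_2\le\cJ_*$. For the upper bound take $t=\cJ_*$ and the laws and constants of Theorem~\ref{th:1}, so that $\Lambda(K)\ge0$ for every scheme. We may assume $t>0$. Put $\sigma=\beta-\beta(\alpha)$.

We first bound $\lambda$. For $0<\sigma'<\sigma$ there is a test that meets the false alarm constraint and has worst-case detection probability at least $\bb+\sigma'$. Using it with a constant estimate $u$ gives
\[
0\le\Lambda(K)\le\Exp_{Q_e}[C(u,\theta)]-t(\bb+\sigma')-\lambda\sigma'.
\]
Hence $\lambda\sigma+t(\bb+\sigma)\le M$. Since $\sigma\le\beta$, we have $\bb+\sigma\ge\sigma/\beta$, and so $\lambda+t/\beta\le M/\sigma$. It now suffices to prove
\begin{equation}
\cJ_2\ge\frac{t^2}{c_\beta(\lambda+t/\beta)}.
\label{goal}
\end{equation}

Fix $J>\cJ_2$ and $\omega\in(0,1)$, and consider the known pair $Q_0$ and $(1-\omega)Q_d+\omega Q_e$. It has a feasible scheme with conditional cost at most $J$. After scaling, its detection probability is exactly $\bb$. Put $e=\Exp_{Q_e}[\delta]$ and $\nu=\omega/(1-\omega)$. Then
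\[
\omega\Exp_{Q_e}[\ell]\le J\bb,\qquad \bb-\Exp_{Q_d}[\delta]=\nu(e-\bb).
\]
Substituting in $\Lambda(K)\ge0$, and using $0\le e\le1$, we find
\begin{equation}
J\bb\ge\omega[te+\lambda\nu(\bb-e)]\ge\omega\min\{\lambda\nu\bb,\ t-\lambda\nu\beta\}.
\label{mix}
\end{equation}
If $\lambda>0$, the choice $\nu=t/\lambda$ and the limit $J\downarrow\cJ_2$ give
\begin{equation}
\cJ_2\ge t^2/(t+\lambda).
\label{first}
\end{equation}
If $\lambda=0$, the same inequality follows by applying $\Lambda\ge0$ to the pair $(Q_0,Q_e)$. This proves \eqref{goal} for $\beta\ge1/2$.

For $\beta<1/2$ the denominator in \eqref{goal} is $4\bb(\beta\lambda+t)$. Suppose first that $2\lambda(1-2\beta)<t$. Then $\lambda(1-4\beta\bb)=\lambda(1-2\beta)^2\le t\le(4\bb-1)t$. Thus $t+\lambda\le4\bb(\beta\lambda+t)$, and \eqref{first} suffices. Otherwise choose $\omega=t/(2\beta\lambda+2t)$, so that $\nu=t/(2\beta\lambda+t)$. Both entries of the minimum in \eqref{mix} are then at least $t/2$, and \eqref{goal} follows.

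To prove sharpness, take $\cX=\{0,1,2\}$, $\Theta=\cU=[-1,1]$ and squared error. Under $\Hyp_0$ let $X=0$. Fix $r\in(\bb,1)$ and $\eta\in(0,\bb)$, and let $\cQ_1$ consist of the mixtures of two laws for $(X,\theta)$:
\begin{itemize}
\item $Q'$ gives mass $\bb-\eta$ to $(1,0)$ and mass $\beta+\eta$ to $(2,0)$;
\item $Q''$ gives mass $r$ to $(1,0)$ and mass $(1-r)/2$ to each of $(2,1)$ and $(2,-1)$.
\end{itemize}
Both classes are saturated for uniform $\mu$, and we have $\sigma=\beta$ and $M=1-r$.

Feasibility under $Q'$ forces $\delta(2)\ge\eta/(\beta+\eta)$. Under $Q''$, every estimate has posterior cost at least one at $X=2$. Hence
\[
\cJ_*\ge\frac{(1-r)\eta}{r\beta+\eta}.
\]
Now suppose that the law $(1-\omega)Q'+\omega Q''$ is known. Use the estimate $0$ and accept $X=1$. The detection probability still needed is at most $[\eta-\omega(r-\bb)]_+$. If any is needed, we take it from $X=2$, which then has probability above $\beta$ and so has posterior cost at most $\omega(1-r)/\beta$. Maximizing over $\omega$ gives
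\[
\cJ_2\le\frac{(1-r)\eta^2}{4(r-\bb)\beta\bb}.
\]
As $\eta\to0$ we get $\cJ_*/\cJ_2\to\infty$ and
\[
\liminf_{\eta\to0}\frac{\sigma\cJ_*^2}{M\cJ_2}\ge\frac{4\bb(r-\bb)}{r^2}.
\]
For $\beta>1/2$ the right side equals one at $r=2\bb$. For $\beta\le1/2$ it tends to $4\beta\bb$ as $r\to1$. \hfill\IEEEQED

\medskip
{\em Proof of Theorem~\ref{th:3}:} Fix $t,\lambda,\gamma\ge0$. For a scheme $K$ and a triple $\xi=(a,b,m)\in\cD_t$, put
\begin{multline*}
\cR(K,\xi)=\big\{\Exp_1[\ell-t\delta]+\kappa_1m\big\}+\lambda\Big\{\frac{\bb}{1-\eps_1}-\Exp_1[\delta]-\kappa_1a\Big\}\\
+\gamma\Big\{\Exp_0[\delta]+\kappa_0b-\frac{\alpha}{1-\eps_0}\Big\}.
\end{multline*}
Let $c=\lambda\bb/(1-\eps_1)-\gamma\alpha/(1-\eps_0)$. Since $\Exp_0[\delta]=\Exp_1[\delta/\cL]$, every scheme with values in $\cM_t(\xi)$ satisfies
\begin{equation}
\cR(K,\xi)\ge\Phi(\xi)+c,
\label{RPhi}
\end{equation}
with equality exactly when it attains the minimum in \eqref{Phi} almost everywhere. Such a scheme exists, because an objective that is measurable in $X$ and continuous on a fixed compact metric space has a measurable minimizer \cite[Theorem~18.19]{AB}.

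A nonzero scheme has its own triple
\[
\xi(K)=\Big(\inf_X\delta,\ \sup_X\delta,\ \sup_{X,\theta}(\ell-t\delta)\Big).
\]
The scheme takes values in the compact set $\cM_t(\xi(K))$, so $\xi(K)\in\cD_t$. The contamination may be any point mass. Hence the three braces in $\cR(K,\xi(K))$ are the suprema of $\Exp_Q[\ell-t\delta]$, $\bb-\Exp_Q[\delta]$ and $\Exp_Q[\delta]-\alpha$ over the classes, divided by $1-\eps_1$, $1-\eps_1$ and $1-\eps_0$ respectively. For any other $\xi$ such that $K$ takes values in $\cM_t(\xi)$, the braces are upper bounds on these quantities.

Suppose that $K$ and $\xi$ satisfy the conditions of the theorem. Then $K$ is feasible, $\cJ(K)\le t$, and $\Phi(\xi)+c=\cR(K,\xi)=0$. For a feasible $K'$ we have $\cR(K',\xi(K'))\ge\Phi(\xi(K'))+c\ge0$. The last two braces are nonpositive, so $\sup_Q\Exp_Q[\ell'-t\delta']\ge0$. Since $\Exp_Q[\delta']\ge\bb$ for all $Q\in\cQ_1$, this implies $\cJ(K')\ge t$. Thus $K$ is minimax and $t=\cJ_*$.

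Conversely, the classes are saturated by Lemma~\ref{lem:1}(c). Take $t=\cJ_*$ and $\lambda$ from Theorem~\ref{th:1}, and let $\gamma$ be the constant of that theorem multiplied by $(1-\eps_0)/(1-\eps_1)$. Every scheme $K'$ with values in $\cM_t(\xi)$ then satisfies $\cR(K',\xi)\ge\Lambda(K')/(1-\eps_1)\ge0$. Hence $\Phi+c\ge0$ on $\cD_t$. For a minimax $K$ all three braces are nonpositive, and so
\[
0\ge\cR(K,\xi(K))\ge\Phi(\xi(K))+c\ge0 .
\]
It follows that $\xi(K)$ minimizes $\Phi$, that \eqref{RPhi} is an equality, and that each of the three terms of $\cR$ vanishes. These are the stated conditions. \hfill\IEEEQED

\medskip
{\em Proof of Theorem~\ref{th:4} and Remark 4:} Use any feasible test with the estimate $0$. For every $Q\in\cQ_1$,
\[
1-\cJ(K,Q)\ge\Exp_Q[\delta(1-\|\theta\|^2)]\ge(1-\eps_1)\Exp_1[\delta(1-\|\theta\|^2)]>0.
\]
The last bound does not depend on $Q$, so $\cJ_*<1$.

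Let $t<1$. Consider a measure $k$ of mass $d>0$ whose normalization has mean $\bar u$ and total variance $v$. The second condition in \eqref{menu} reads $d[(1+\|\bar u\|)^2+v-t]\le m$. It can be met exactly when $m\ge(1-t)d$, which identifies $\cD_t$ and shows that $m>0$ there.

The integral in \eqref{Phi} equals $d[\|\bar u-\hat\theta_o\|^2+v-s]$. For fixed $d$, put $w=\sqrt{t+m/d}$. The unique minimizer has $v=0$, and $\bar u$ is the projection of $\hat\theta_o$ on the ball of radius $w-1$. The minimum is
\[
\psi(d,m)=d\big[(z-w)_+^2-s\big],\qquad\psi(0,m)=0.
\]
The function $x\mapsto(z-\sqrt{t+x})_+^2$ is convex, and $\psi+sd$ is its perspective, so $\psi$ is jointly convex. It is continuously differentiable for $d\ge0$, $m>0$, with
\begin{equation}
\frac{\partial\psi}{\partial d}=(z-w)_+\Big(z-\frac tw\Big)-s,\qquad
\frac{\partial\psi}{\partial m}=-\Big(\frac zw-1\Big)_+ .
\label{grad}
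\end{equation}

As $d$ increases from $0$ to $\infty$, $w$ decreases from $\infty$ to $\sqrt t<z$. The derivative in $d$ equals $-s$ while $w\ge z$. After that it equals $z(y-w-t/w)$, which increases strictly with $d$ toward $z(y-2\sqrt t)$. There are thus three cases.
\begin{itemize}
\item If $s<0$, then $\psi$ is strictly increasing in $d$.
\item If $s=0$, it is constant up to $d=m/(z^2-t)$ and strictly increasing afterwards.
\item If $s>0$, it is strictly decreasing when $y\le2\sqrt t$. Otherwise its unique minimum is at $w+t/w=y$, that is, at $w=\rho$.
\end{itemize}
Restricting $d$ to $[a,b]$ gives \eqref{soft}. The statements about minimax schemes now follow from Theorems~\ref{th:1} and~\ref{th:3}.

Suppose that $m>(1-t)b$, and keep the function $\delta(X)$ fixed. For $m'$ near $m$, the quantity
\[
\Exp_1[\psi(\delta,m')]+\kappa_1(m'-\lambda a)+\gamma\kappa_0b
\]
is at least $\Phi(a,b,m')\ge\Phi(a,b,m)$, with equality at $m'=m$. Its derivative therefore vanishes there. Since $|\partial\psi/\partial m|\le1$, we may differentiate under the expectation, and \eqref{grad} gives \eqref{balance}.

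For Remark~4, let $a=0$ and $b=1$, and note that $G=\partial\psi/\partial d$ at $d=\delta(X)$. Thus $G>0$ only where $\delta=0$, and $G<0$ only where $\delta=1$. For $(a',b',m')\in\cD_t$ and $d'\in[a',b']$, convexity gives
\[
\psi(d',m')\ge\psi(\delta,m)+G_+a'+G_-(1-b')-(z/w-1)_+(m'-m).
\]
Minimizing over $d'$, taking expectations and using \eqref{balance}, we obtain
\[
\Phi(a',b',m')-\Phi(0,1,m)\ge(\Exp_1[G_+]-\lambda\kappa_1)a'+(\Exp_1[G_-]-\gamma\kappa_0)(1-b')\ge0,
\]
as claimed. \hfill\IEEEQED

\end{document}
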